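\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\argmin}{\mathop{\mathrm{argmin}}\limits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\comp}{\mathrm{c}}
\newcommand{\cls}{\mathcal{C}(D,k,\eta)}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{Minimax Optimal Nonparametric Different-Feature Selection\\via a Constrained Sparsest $k$-Subgraph Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Different-feature selection asks which of $D$ features must be discarded so that two distributions agree on the remaining $k$.
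Hara et al.\ (2017) showed that the sparsest $k$-subgraph of a matrix of Kolmogorov-Smirnov statistics gives the answer with probability $1-\epsilon$.
Their guarantee requires order $k^4\eta^{-2}\log(D/\epsilon)$ samples and as many random projections, where $\eta$ is the margin of the population problem.
We determine the minimax sample size under the same margin condition.
With $m=\min\{k,D-k\}$ and $\mu=\max\{\eta/m,\eta-m+1\}$, it is
\[
\frac{k^2}{\mu^2}\log\frac{D}{k\epsilon}+\frac{k^2}{\eta^2}\log D
\]
up to absolute constants.
The upper bound holds for every $\eta>0$, and the lower bound for every $\eta\le k/8$.
The rate is attained by the sparsest subgraph among those that pass an exchange test, whereas the unconstrained estimator provably loses a logarithmic factor.
The number of projections falls to at most order $km\eta^{-1}\log(D/\epsilon)$.
\end{abstract}

\section{Introduction}
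\label{sec:intro}

When two datasets differ, one usually wants to know which features are responsible.
These may be the faulty sensors of a machine, or the genes that distinguish two groups of patients.
We study the following form of this task, called \emph{different-feature selection}.
Two unknown distributions $p$ and $q$ on $\R^D$ agree once a set $S^*$ of $s=D-k$ features is deleted.
From $N$ samples of $p$ and $M$ samples of $q$, we wish to recover $S^*$ exactly.

Several approaches are available.
\citet{hara2015} cast the Gaussian case as a sparsest $k$-subgraph problem, and \citet{mueller2015} searched for a sparse projection with a large Wasserstein distance.
\citet{hara2017} made the subgraph approach nonparametric by using Kolmogorov-Smirnov (KS) statistics of feature pairs, averaged over $L$ random projections, as edge weights.
Their main theorem assumes that every wrong set of $k$ features has population weight at least $\eta>0$.
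It gives error probability at most $\epsilon$ once $N$, $M$, and $L$ are of order $k^4\eta^{-2}\log(D/\epsilon)$ and $N$ and $M$ also exceed a distribution-dependent quantity.
That theorem is the starting point of the present paper.

Later studies pursued other goals.
\citet{lim2020} developed selective tests for univariate differences.
\citet{kulinski2020} and \citet{barrabes2023} localized shifts with conditional tests and with classifiers, respectively.
\citet{wang2023} bounded the power of a kernel test on selected features, and \citet{mitsuzawa2023} introduced a different target set together with kernel methods for finding it.
To our knowledge, the bound of \citet{hara2017} is still the best guarantee of exact recovery under the margin condition, and no lower bound is known.

That bound is weakest in the common situation where few features change.
Then $k\approx D$ and $\eta<2k$, so it asks for order $D^2\log D$ samples however strong the change is.

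We make two main contributions.
First, we give an estimator that, under the same margin condition, succeeds with
\begin{align}
	\frac{k^2}{\mu^2}\log\frac{D}{k\epsilon}+\frac{k^2}{\eta^2}\log D,
	\qquad
	\mu:=\max\left\{\frac{\eta}{m},\,\eta-m+1\right\},\quad m:=\min\{k,s\},
	\label{eq:rate}
\end{align}
samples up to an absolute constant (Theorem~\ref{th:main}).
The number of projections is given by the same expression with the squares removed.
For bounded $s$, the sample size improves by a factor of order $D^2$.
If moreover $\eta$ is of order $k$, both requirements fall from $D^2\log D$ to $\log D$.

Second, we prove that no estimator can do better when $\eta\le k/8$ (Theorem~\ref{th:lower}).
The two bounds match in all of $D$, $k$, $\eta$, and $\epsilon$, including the logarithms.
They show that, when $s<k$, the dependence on the margin changes form at $\eta=s$.

We also sharpen the guarantee for the original estimator, show that this estimator is not minimax optimal, and prove that its greedy version is optimal for large margins (Section~\ref{sec:relation}).

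\paragraph{Notation:}
We write $[D]:=\{1,\ldots,D\}$ and $n:=\min\{N,M\}$.
A \emph{$k$-set} is a subset of $[D]$ of size $k$, and $T^\comp:=[D]\setminus T$.
Any two $k$-sets satisfy $|T\setminus T'|=|T'\setminus T|\le m$.
For a matrix $A$, we put $A(X,Y):=\sum_{i\in X,j\in Y}A_{ij}$, omitting braces around singletons.
Throughout, $2\le k\le D-1$ and $0<\epsilon\le1/4$.
The letters $C$ and $c$ denote positive absolute constants, which may differ between statements.

\section{Preliminaries}
\label{sec:preliminary}

We begin with the matrices introduced by \citet{hara2017}.
For two distributions on $\R$ with distribution functions $P$ and $Q$, the KS statistic is $\|P-Q\|_\infty$.
Let $p_i$ be the law of $x_i$ under $p$, and let $p_{ij,\theta}$ be the law of $x_i\cos\theta+x_j\sin\theta$.
The same notation applies to $q$ and to the empirical distributions $\hat p$ and $\hat q$.
The \emph{KS-matrix} $H$ and the \emph{empirical KS-matrix} $\hat H$ are the symmetric matrices given, for $i<j$, by
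\begin{align*}
	H_{ii}&:=\KS(p_i,q_i), & H_{ij}&:=\frac1\pi\int_0^\pi\KS(p_{ij,\theta},q_{ij,\theta})\,d\theta,\\
	\hat H_{ii}&:=\KS(\hat p_i,\hat q_i), & \hat H_{ij}&:=\frac1L\sum_{\ell=1}^L\KS(\hat p_{ij,\theta_\ell},\hat q_{ij,\theta_\ell}).
\end{align*}
The angles $\theta_1,\ldots,\theta_L$ are i.i.d.\ uniform on $[0,\pi]$ and independent of the data.
Computing $\hat H$ takes $O(D^2L(N+M)\log(N+M))$ time.
For the analysis, we let $\tilde H$ be the matrix obtained from $\hat H$ by keeping the angles and replacing $\hat p,\hat q$ with $p,q$.

\section{Problem Definition}
\label{sec:problem}

For $\eta>0$, let $\cls$ be the class of pairs $(p,q)$ of distributions on $\R^D$ for which some $k$-set $K$ satisfies
\begin{align}
	p(\bm x_K)&=q(\bm x_K), \label{eq:null}\\
	H(T,T)&\ge\eta\quad\text{for every $k$-set } T\ne K. \label{eq:margin}
\end{align}
No densities or moments are assumed.
By (\ref{eq:null}), both $H$ and $\tilde H$ vanish on $K\times K$.
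Hence $K$ is unique, and adding any feature to $K$ destroys (\ref{eq:null}).
Exchanging one element of $K$ shows that $\eta\le 2k-1$.

\begin{problem}[Different-Feature Selection with a Margin]
	\label{prob:main}
	Given $N$ i.i.d.\ samples from $p$ and, independently, $M$ i.i.d.\ samples from $q$, return $S^*:=K^\comp$ with probability at least $1-\epsilon$, for every $(p,q)\in\cls$.
\end{problem}
The \emph{minimax sample size} $n^*$ is the least $n$ for which some estimator, possibly randomized, solves Problem~\ref{prob:main} with $N=M=n$.

Condition (\ref{eq:margin}) is the hypothesis of Theorem~5 and Corollary~1 of \citet{hara2017}, quoted in Section~\ref{sec:intro}.
Their estimator is
\begin{align}
	\hat S_0^\comp\in\argmin_{|T|=k}\hat H(T,T).
	\label{eq:old}
\end{align}

\section{Proposed Problem Formulation}
\label{sec:proposed}

We change (\ref{eq:old}) in two ways: we give more weight to the diagonal, and we restrict the sets over which the minimum is taken.
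The data still enter only through $\hat H$.

\subsection{The Reweighted KS-Matrix}

Define
\begin{align*}
	G_{ij}:=\tfrac12H_{ij}+\tfrac14(H_{ii}+H_{jj}),
\end{align*}
and define $\tilde G$ and $\hat G$ from $\tilde H$ and $\hat H$ in the same way.
The reweighting lets us use the fact that a change of dependence alone cannot push an entry of $H$ above $1/2$.

\begin{lemma}
	\label{lem:half}
	For all $p$, $q$, and $i\ne j$, we have $2H_{ij}\le1+\max\{H_{ii},H_{jj}\}$.
\end{lemma}
Proofs are collected in Appendix~\ref{sec:proof}.
Lemma~\ref{lem:half} yields a lower bound on the weight of a wrong set in terms of its distance from $K$.
For $1\le r\le m$, let
\begin{align*}
	w(r):=\min\{r\eta,\,m\mu\}.
\end{align*}
Since $\eta/m\le\mu\le\eta$, we have $w(1)=\eta$ and $w(r)\ge r\mu$.

\begin{lemma}[Growth of the margin]
	\label{lem:growth}
	If $(p,q)\in\cls$, every $k$-set $T\neq K$ satisfies $G(T\setminus K,T)\ge w(|T\setminus K|)/8$.
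\end{lemma}

\subsection{The Exchange Test}

A wrong set can win in (\ref{eq:old}) by dropping the unchanged features that happen to be noisiest.
To prevent this, we ask each candidate to exhibit the growth that Lemma~\ref{lem:growth} guarantees for $K$.
We call a $k$-set $T$ \emph{admissible} if
\begin{align*}
	{\rm (A1)}\quad&\hat G_{ij}\le\frac{\eta}{128k}&&\text{for all } i,j\in T,\\
	{\rm (A2)}\quad&\hat G(T'\setminus T,T')\ge\frac{w(|T'\setminus T|)}{64}&&\text{for every $k$-set } T'\ne T.
\end{align*}
Condition (A2) is the exchange test: features brought into $T$ must always bring weight with them.
Condition (A1) serves only to speed up the search.
The proposed estimator is
\begin{align}
	\hat S^\comp\in\argmin_{T\ \text{admissible}}\hat G(T,T),
	\label{eq:new}
\end{align}
with an arbitrary output if no set is admissible.

\section{Solution Algorithms}
\label{sec:algorithms}

Although (A2) ranges over all $k$-sets, problem (\ref{eq:new}) can be solved exactly in polynomial time when $s=O(\log D)$.
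We use the standard search tree for minimal vertex covers \citep[see][]{damaschke2006}.
\begin{enumerate}
	\item Form the graph on $[D]$ whose edges, loops included, are the pairs with $\hat G_{ij}>\eta/(128k)$.
	\item Starting from the empty set, pick an uncovered edge and branch on which endpoint to add, down to depth at most $s$. The candidates $T$ are the complements of the vertex covers of size $s$ found in this way.
	\item For each candidate $T$ and each $X\subseteq T^\comp$ with $1\le|X|\le m$, add to $\hat G(X,X)$ the $k-|X|$ smallest values of $\hat G(X,v)$, $v\in T$. Discard $T$ if the total is below $w(|X|)/64$.
	\item Return the complement of a remaining candidate with the least $\hat G(T,T)$.
\end{enumerate}

\begin{theorem}
	\label{th:alg}
	Given $\hat H$, this procedure solves (\ref{eq:new}) in $O(4^sD^2)$ time.
\end{theorem}

For unrestricted $s$, polynomial time is out of reach for every estimator.

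\begin{proposition}
	\label{prop:hard}
	Unless ${\rm NP}={\rm RP}$, no randomized algorithm with sample access to $p$ and $q$ solves Problem~\ref{prob:main} for $\epsilon=1/4$ in time polynomial in $D$ and $1/\eta$.
\end{proposition}

\section{Theoretical Analysis}
\label{sec:theory}

We measure the errors due to the data and to the angles by
\begin{align*}
	E_{ij}:=|\hat G_{ij}-\tilde G_{ij}|,\qquad F_{ij}:=|\hat H_{ij}-\tilde H_{ij}|,\qquad Z_{ij}:=\max\{H_{ij}/2-\tilde H_{ij},\,0\}.
\end{align*}
Thus $\tilde H\ge H/2-Z$ and $\tilde G\ge G/2-Z$ entrywise.
Because $\tilde H$ is exactly zero on $K\times K$, the angles need only retain a constant fraction of the signal.
This is why few projections suffice.

\begin{lemma}[Convergence of entries and blocks]
	\label{lem:dev}
	Let $0<\delta<1$, let $B\subseteq[D]$ be fixed, let $b\ge\max\{|B|,m\}$, and put $\lambda:=\log\frac{3bD}{\delta mk}$.
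	Each of the following statements holds with probability at least $1-\delta$:
	\begin{enumerate}
		\item[(i)] $\max_{i,j}E_{ij}\le2\sqrt{\log(3D^2/\delta)/n}$;
		\item[(ii)] $\max_{i,j}Z_{ij}\le\log(3D^2/\delta)/L$;
		\item[(iii)] $E(X,T)\le2k\sqrt{m|X|\lambda/n}$ for all $X\subseteq B$ with $|X|\le m$ and all $k$-sets $T$;
		\item[(iv)] $Z(X,T)\le km\lambda/L$ for all such $X$ and $T$.
	\end{enumerate}
	In (iii), $B$ may depend on the angles. Statements (i) and (iii) also hold for $F$.
\end{lemma}

The main difficulty is the noise on $K\setminus T$, the unchanged features that a competitor $T$ drops.
Taking $B=K$ in Lemma~\ref{lem:dev} costs a factor $\log(k/m)$, which (\ref{eq:rate}) does not contain.
The next lemma removes it.
It says that a set of small weight either drops features mostly from a small fixed set, or has a cheap exchange.

\begin{lemma}[Localization]
	\label{lem:cover}
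	Let $A$ be a symmetric nonnegative $D\times D$ matrix that vanishes on $K\times K$.
	For each integer $j\ge0$, there is a set $K_j\subseteq K$ with $|K_j|\le257\cdot4^jm$ and the following property.
	If $T$ is a $k$-set with $A(T,T)\le2^jm\mu$, and $X\subseteq K\setminus(T\cup K_j)$ has size $\lceil m/2^j\rceil$, then some $k$-set $T'$ satisfies
	\begin{align*}
		T'\setminus T=X,\qquad A(X,T')\le|X|\mu/256.
	\end{align*}
\end{lemma}

The greedy selection in its proof is in the spirit of the container argument of \citet{kleitman1982}.
A related unweighted fact is that the minimal vertex covers of size at most $s$ have a union of size $O(s^2)$ \citep{damaschke2006}, which \citet{benson2018} applied to planted covers.
A single set of that size would still cost a factor $\log s$.
Instead, we chain over all the scales $j$ and obtain our main result.

\begin{theorem}[Consistency of $\hat S$]
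	\label{th:main}
	Let $(p,q)\in\cls$. The estimator (\ref{eq:new}) satisfies $\Pr(\hat S\ne S^*)\le\epsilon$ whenever
	\begin{align}
		n\ge C\left(\frac{k^2}{\mu^2}\log\frac{D}{k\epsilon}+\frac{k^2}{\eta^2}\log D\right),\qquad
		L\ge C\left(\frac{k}{\mu}\log\frac{D}{k\epsilon}+\frac{k}{\eta}\log D\right).
		\label{eq:main}
	\end{align}
\end{theorem}

The true margin need not be known.
The class $\cls$ and both right-hand sides in (\ref{eq:main}) decrease with $\eta$, so one may run (\ref{eq:new}) with the least $\eta$ that satisfies (\ref{eq:main}).

The sample size in Theorem~\ref{th:main} cannot be reduced, even by an estimator that uses the full data and unlimited computation.

\begin{theorem}[Lower bound]
	\label{th:lower}
	Let $0<\eta\le k/8$. If any estimator solves Problem~\ref{prob:main}, then
	\begin{align*}
		n\ge c\left(\frac{k^2}{\mu^2}\log\frac{D}{k\epsilon}+\frac{k^2}{\eta^2}\log D\right).
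	\end{align*}
\end{theorem}

\begin{corollary}
	\label{cor:minimax}
	For $0<\eta\le k/8$, up to absolute constants,
	\begin{align*}
		n^*\asymp
		\begin{cases}
			\dfrac{k^4}{\eta^2}\log\dfrac{D}{k\epsilon}, & (s\ge k),\\[2ex]
			\dfrac{k^2s^2}{\eta^2}\log\dfrac1\epsilon+\dfrac{k^2}{\eta^2}\log D, & (s<k,\ \eta\le s),\\[2ex]
			\dfrac{k^2}{(\eta-s+1)^2}\log\dfrac1\epsilon+\dfrac{k^2}{\eta^2}\log D, & (s<k,\ \eta>s).
		\end{cases}
	\end{align*}
\end{corollary}

Like (\ref{eq:old}), the estimator (\ref{eq:new}) takes $k$ as an input.
This can be avoided at the price of at most a logarithmic factor.

\begin{proposition}[Unknown $k$]
	\label{prop:unknown}
	Let $(p,q)\in\cls$, $n\ge Ck^2\mu^{-2}\log(D/\epsilon)$, and $L\ge Ck\mu^{-1}\log(D/\epsilon)$.
	With probability at least $1-\epsilon$, $S^*$ is the unique minimum vertex cover of the graph whose edges, loops included, are the pairs with $\hat G_{ij}>2\sqrt{\log(6D^2/\epsilon)/n}$.
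\end{proposition}

\section{Relation to Current Methods}
\label{sec:relation}

Our analysis also improves the guarantee for the estimator (\ref{eq:old}) of \citet{hara2017}, with no change to their method.

\begin{theorem}
	\label{th:old}
	Let $(p,q)\in\cls$. Then $\Pr(\hat S_0\ne S^*)\le\epsilon$ whenever
	\begin{align*}
		n\ge C\frac{k^2m^2}{\eta^2}\log\frac{D}{m\epsilon},\qquad L\ge C\frac{km}{\eta}\log\frac{D}{k\epsilon}.
	\end{align*}
\end{theorem}

Thus $\hat S_0$ is optimal in the first case of Corollary~\ref{cor:minimax}.
When few features change, however, the factor $\log(D/m)$ is a property of the estimator itself.

\begin{proposition}
	\label{prop:subopt}
	Let $s\ge2$, $k\ge Cs$, $\eta\le1$, and $N=M=n$, where
	\begin{align*}
		\log\frac ks\le n\le c\,\frac{k^2s^2}{\eta^2}\log\frac ks.
	\end{align*}
	There is a pair in $\cls$ for which $\Pr(\hat S_0\ne S^*)\ge1/2$, whatever the value of $L$.
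\end{proposition}

For example, if $s=\lfloor\sqrt D\rfloor$, $\eta\le1$, and $\epsilon=1/4$, then $\hat S_0$ still fails with order $n^*\log D$ samples.

\citet{hara2017} also proposed a greedy method (their Algorithm~2), which their consistency theorem does not cover.
It starts from $R=[D]$ and deletes, $s$ times, the feature whose removal most reduces $\hat H(R,R)$.
The next proposition shows that it attains $n^*$, up to a constant, for $8s\le\eta\le k/8$.

\begin{proposition}
	\label{prop:greedy}
	Let $(p,q)\in\cls$ with $\eta\ge8s$.
	If $n\ge Ck^2\eta^{-2}\log(D/\epsilon)$ and $L\ge Ck\eta^{-1}\log(D/\epsilon)$, the greedy method deletes exactly $S^*$ with probability at least $1-\epsilon$.
\end{proposition}

\section{Conclusion}

We determined the minimax sample size of different-feature selection under the KS margin condition for all $\eta\le k/8$.
It is attained by a sparsest $k$-subgraph problem with an exchange test, which can be solved in $O(4^sD^2)$ time from the empirical KS-matrix.
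The original estimator misses this rate by a logarithmic factor in some regimes.

Two questions remain open: the exact rate for $k/8<\eta\le2k-1$, where we have only the upper bound, and the least possible number of projections.
We have not optimized the constants or evaluated the estimator experimentally.

\appendix
\section{Proofs of the Theorems}
\label{sec:proof}

\subsection{Preliminaries}

For a $k$-set $T\ne K$, we write $U:=K\setminus T$, $V:=T\setminus K$, $W:=T\cap K$, and $r:=|U|=|V|$, following the decomposition of \citet{hara2015,hara2017}.
For a symmetric nonnegative matrix $A$, the difference $A(T,T)-A(W,W)$ lies between $A(V,T)$ and $2A(V,T)$.
Likewise, $A(K,K)-A(W,W)$ lies between $A(U,K)$ and $2A(U,K)$.
Therefore
\begin{align}
	A(V,T)-2A(U,K)\le A(T,T)-A(K,K)\le2A(V,T)-A(U,K).
	\label{eq:decomp}
\end{align}
In particular, $A(T,T)\le2A(V,T)$ if $A$ vanishes on $K\times K$.

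The lower bounds rest on two lemmas.
The second is a standard variant of Fano's inequality \citep[cf.][]{birge2005}.

\begin{lemma}
	\label{lem:signs}
	Suppose that $(x_i,x_j)\in\{\pm1\}^2$ under both $p$ and $q$, where $i\ne j$.
	Let $a_i$, $a_j$, and $a_{ij}$ be the differences between $p$ and $q$ in the means of $x_i$, $x_j$, and $x_ix_j$.
	Then $H_{ii}=|a_i|/2$ and
	\begin{align*}
		H_{ij}\ge\tfrac14\left(|a_{ij}|+\max\{|a_i|,|a_j|\}\right).
	\end{align*}
	If $x_i=x_j$ under both distributions, then $H_{ij}=|a_i|/2$.
	Moreover, $\KS(p_{ij,\theta},q_{ij,\theta})\ge\max\{|a_i|,|a_j|\}/6$ whenever $\theta$ is not a multiple of $\pi/4$.
\end{lemma}
\paragraph{Proof}
The masses of the point $(x_i,x_j)$ under $p$ and $q$ differ by $(a_ix_i+a_jx_j+a_{ij}x_ix_j)/4$.
For $0<\theta<\pi/2$, the points $\pm(1,1)$ are the strict extremes of the projection, so the KS statistic is at least $(|a_{ij}|+|a_i+a_j|)/4$.
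For $\pi/2<\theta<\pi$, the points $\pm(1,-1)$ give $(|a_{ij}|+|a_i-a_j|)/4$.
Averaging proves the displayed bound.
The two equalities hold because every nonzero multiple of $x_i$ has KS statistic $|a_i|/2$.

If $|\cos\theta|\ne|\sin\theta|$, the sign of the projection is determined by one coordinate, so the KS statistic is also at least $\min\{|a_i|,|a_j|\}/2$.
The last claim follows from $\max\{|a_i|,|a_j|\}\le|a_i\pm a_j|+\min\{|a_i|,|a_j|\}$.
\qed

\begin{lemma}
	\label{lem:fano}
	Let $(p,q^0),\ldots,(p,q^J)\in\cls$, $J\ge1$, have distinct sets $S^*$, and let $\KL[q^a\|q^0]\le\rho$ for all $a$.
	If an estimator solves Problem~\ref{prob:main}, then $M\rho\ge\frac14\log(J/\epsilon)$.
\end{lemma}
\paragraph{Proof}
For some $a\ge1$, the estimator returns the $a$-th set with probability at most $\epsilon/J$ under $(p,q^0)$.
It does so with probability at least $1-\epsilon$ under $(p,q^a)$.
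The data processing inequality gives $M\rho\ge(1-\epsilon)\log(J/\epsilon)-\log2$.
The claim follows since $\epsilon\le1/4$ and $J/\epsilon\ge4$.
\qed

\subsection{Proofs}

\paragraph{Proof of Lemma~\ref{lem:half}:}
We work in the plane of $\bm x=(x_i,x_j)$.
The KS statistic of the projection on $\bm v$ is the supremum of $p(h)-q(h)$ over the half-planes $h=\{\sigma\bm v^\top\bm x\le t\}$, where $\sigma=\pm1$ and $t\in\R$.
Indeed, $\sigma=1$ gives the values of $P-Q$, and $\sigma=-1$ gives the left limits of $Q-P$.

Fix $0<\theta<\pi/2$, and let $\bm v=(\cos\theta,\sin\theta)$ and $\bm v'=(-\cos\theta,\sin\theta)$.
Given $h=\{\sigma\bm v^\top\bm x\le t\}$ and $h'=\{\sigma'\bm v'^\top\bm x\le t'\}$, put $h''=\{(\sigma\bm v+\sigma'\bm v')^\top\bm x\le t+t'\}$.
The normal of $h''$ is a nonzero multiple of a coordinate vector, and $h\cap h'\subseteq h''\subseteq h\cup h'$.
Hence
\begin{align*}
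	\max\{H_{ii},H_{jj}\}\ge p(h'')-q(h'')\ge p(h)+p(h')-1-q(h)-q(h').
\end{align*}
Taking suprema, the KS statistics at $\theta$ and $\pi-\theta$ sum to at most $1+\max\{H_{ii},H_{jj}\}$.
Averaging over $\theta$ finishes the proof.
\qed

\paragraph{Proof of Lemma~\ref{lem:growth}:}
By (\ref{eq:decomp}) and (\ref{eq:margin}), $G(V,T)\ge H(V,T)/2\ge\eta/4$.
If $\eta\le m$, then $\mu=\eta/m$ and $w(r)=\eta$, and we are done.

Suppose that $\eta>m$, so that $\mu=\eta-m+1$.
Take $d\in V$ and $u\in U$.
We apply (\ref{eq:margin}) to $(K\setminus\{u\})\cup\{d\}$, and then Lemma~\ref{lem:half}:
\begin{align*}
	\eta\le H_{dd}+2H(d,W)+2H(d,U\setminus\{u\})\le H_{dd}+2H(d,T)+(r-1)(1+H_{dd}).
\end{align*}
Since $r\le k$, this gives $4G(d,T)\ge2H(d,T)+kH_{dd}\ge\eta-r+1$.
Summing over $d\in V$ yields $4G(V,T)\ge r(\eta-r+1)$.
The right-hand side is at least $r\eta/2$ if $r\le m/2$, and at least $m\mu/2$ if $m/2<r\le m$.
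\qed

\paragraph{Proof of Theorem~\ref{th:alg}:}
Condition (A1) says that $T^\comp$ is a vertex cover.
If $T$ is admissible, this cover is minimal.
Otherwise $T\cup\{u\}$ spans no edge for some $u\notin T$, and replacing any element of $T$ with $u$ gives a set $T'$ with $\hat G(u,T')\le\eta/128$, contrary to (A2).

Every minimal cover of size $s$ is found in step 2, along a branch that always chooses an endpoint in that cover.
There are at most $2^s$ candidates, and each node of the search takes $O(D^2)$ time.
The total in step 3 is the minimum of $\hat G(X,T')$ over the $k$-sets $T'$ with $T'\setminus T=X$, so step 3 tests (A2) exactly.
It takes $O(D^2)$ time for each of at most $4^s$ pairs $(T,X)$.
\qed

\paragraph{Proof of Proposition~\ref{prop:hard}:}
By \citet{valiant1986}, ${\rm NP}={\rm RP}$ if the solution of every uniquely satisfiable 3-CNF formula can be found in randomized polynomial time.
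Take such a formula with $k\ge2$ clauses, not all of them unit clauses.
As in \citet{feige1996}, create a vertex for each clause and each assignment of its variables that satisfies it, and join two vertices when their assignments conflict.
This graph has $k<D\le7k$ vertices and a unique independent $k$-set $K$, which encodes the solution.

Let $p$ be uniform on $\{\pm1\}^D$.
To sample from $q$, draw from $p$, choose a uniformly random edge, and copy the sign of one endpoint to the other.
Then (\ref{eq:null}) holds.
On each edge $|a_{ij}|\ge2/D^2$, so Lemma~\ref{lem:signs} gives (\ref{eq:margin}) with $\eta=1/D^2$.
An algorithm as in the statement would therefore find $K$ in polynomial time.
\qed

\paragraph{Proof of Lemma~\ref{lem:dev}:}
Condition on the angles.
Let $\Delta$ be the supremum distance between a distribution function on $\R$ and its empirical version from at least $n$ samples.
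The Dvoretzky-Kiefer-Wolfowitz inequality \citep{massart1990} states that $\Pr(\Delta>t)\le2e^{-2nt^2}$ for all $t>0$.
With $\phi(x):=e^{nx^2/4}$, it follows that
\begin{align*}
	\Ex\,\phi(2\Delta)\le1+\int_0^\infty e^u\cdot2e^{-2u}\,du=3.
\end{align*}
The error of an empirical KS statistic is at most the sum of two such distances.
Thus $E_{ij}$ and $F_{ij}$ are bounded by convex combinations of variables of the form $2\Delta$.
As $\phi$ is convex and increasing on $[0,\infty)$, we get $\Ex\,\phi(E_{ij})\le3$ and $\Ex\,\phi(F_{ij})\le3$.

Markov's inequality for $\sum_{i,j}\phi(E_{ij})$ gives (i).
Similarly, $\sum_{i\in B,j\in[D]}\phi(E_{ij})\le3bD/\delta$ with probability at least $1-\delta$.
On this event, Jensen's inequality shows that, for all nonempty $X$ and all $T$ in (iii),
\begin{align*}
	\phi\left(\frac{E(X,T)}{k|X|}\right)\le\frac{3bD}{\delta k|X|}=e^\lambda\frac{m}{|X|}\le e^{\lambda m/|X|},
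\end{align*}
where the last step uses $\lambda\ge1$ and $m/|X|\ge1$.
This is (iii), and the argument for $F$ is identical.

Next, a random variable $Y\in[0,1]$ satisfies $\Ex e^{-Y}\le1-(1-e^{-1})\Ex Y\le e^{-\Ex Y/2}$.
By the independence of the angles, $\Ex\exp(L(H_{ij}/2-\tilde H_{ij}))\le1$, and so $\Ex e^{LZ_{ij}}\le2$.
Repeating the previous paragraph with $\phi(x)=e^{Lx}$ gives (ii) and (iv).
\qed

\paragraph{Proof of Lemma~\ref{lem:cover}:}
If $s\ge k$, then $m=k$, and $K_j:=K$ has the property vacuously.
Suppose that $s<k$, so that $m=s$.
Call a $k$-set $T$ \emph{light} if $A(T,T)\le2^jm\mu$.

Start with $\bar U=\bar V=\emptyset$.
While some light $T$ has $|T\setminus(K\cup\bar V)|\ge m/2^j$, select it, add $T\setminus K$ to $\bar V$, and add $K\setminus T$ to $\bar U$.
Since $\bar V\subseteq S^*$ and $|S^*|=m$, at most $2^j$ sets are selected, and so $|\bar U|\le2^jm$.
Each selected set contains $K\setminus\bar U$, and the selected sets together cover $\bar V$.
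Hence $A(K\setminus\bar U,\bar V)\le4^jm\mu$, and the set
\begin{align*}
	K_j:=\bar U\cup\{u\in K\setminus\bar U:\ A(u,\bar V)>\mu/256\}
\end{align*}
has at most $2^jm+256\cdot4^jm$ elements.

Let $T$ and $X$ be as in the statement.
Because the selection has stopped, $|T\setminus(K\cup\bar V)|<m/2^j\le|X|\le k$.
We can therefore choose $Y\subseteq T$ of size $|X|$ that contains $T\setminus(K\cup\bar V)$.
The $k$-set $T':=(T\setminus Y)\cup X$ satisfies $T'\setminus T=X$ and $T'\subseteq K\cup\bar V$.
As $A(X,K)=0$, we conclude that $A(X,T')\le A(X,\bar V)\le|X|\mu/256$.
\qed

\paragraph{Proof of Theorem~\ref{th:main}:}
Let $\kappa:=2^{-10}$ and $\Lambda:=\log(D/(k\epsilon))\ge1$.
Take the sets $K_j$ of Lemma~\ref{lem:cover} for $A=\tilde G$, making the selections in a fixed order.
These sets depend on the angles but not on the data.
We claim that, with probability at least $1-\epsilon$, the following hold for all $k$-sets $T$ and all $X$ with $|X|\le m$:
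\begin{align}
	&\text{all entries of $E$ and $Z$ are at most }\kappa\eta/k, \label{eq:ev1}\\
	&E(X,T)\le\kappa m\mu\ \text{ and }\ Z(X,T)\le\kappa m\mu &&\text{if } X\subseteq S^*, \label{eq:ev2}\\
	&E(X,T)\le\kappa\mu\sqrt{(1+j)m|X|} &&\text{if } X\subseteq K_j,\ j\ge0. \label{eq:ev3}
\end{align}
For (\ref{eq:ev1}), use Lemma~\ref{lem:dev} (i) and (ii) with $\delta=\epsilon/6$, together with $\log(D/\epsilon)\le\log D+\Lambda$ and $\mu\le\eta$.
For (\ref{eq:ev2}), use (iii) and (iv) with $\delta=\epsilon/6$, $B=S^*$, and $b=s$; here $\lambda=O(\Lambda)$ because $s/m\le D/k$.
For (\ref{eq:ev3}), use (iii) with $\delta=2^{-j}\epsilon/6$, $B=K_j$, and $b=257\cdot4^jm$; here $\lambda=O((1+j)\Lambda)$.
The failure probabilities sum to at most $\epsilon$, and (\ref{eq:main}) with a large enough $C$ gives the claim.
The rest of the proof is deterministic.

\medskip\noindent\emph{Step 1: $K$ is admissible.}
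Condition (A1) follows from (\ref{eq:ev1}), as $\tilde G$ vanishes on $K\times K$.
For $T\ne K$, (\ref{eq:ev1}) and (\ref{eq:ev2}) bound both $E(V,T)$ and $Z(V,T)$ by $\kappa w(r)$.
With Lemma~\ref{lem:growth}, we obtain
\begin{align}
	\tilde G(V,T)\ge\frac{w(r)}{16}-\kappa w(r)\ge\frac{w(r)}{32},\qquad E(V,T)\le\kappa w(r).
	\label{eq:signal}
\end{align}
Thus $\hat G(V,T)\ge w(r)/64$, which is (A2) for $K$.

\medskip\noindent\emph{Step 2: localization of a competitor.}
Fix an admissible $T\ne K$.
Let $j_0$ be the least integer $j\ge0$ with $\tilde G(T,T)\le2^jm\mu$, and put $U_j:=(U\cap K_{j+1})\setminus K_j$.
We show that every $j\ge j_0$ satisfies
\begin{align}
	U\subseteq K_j\ \text{ if } 2^j\ge m,\qquad\text{and}\qquad |U_j|<m/2^j.
	\label{eq:local}
\end{align}

Suppose first that $2^j\ge m$.
If $u\in U\setminus K_j$, then Lemma~\ref{lem:cover} with $X=\{u\}$ and (\ref{eq:ev1}) give a $k$-set $T'$ with $T'\setminus T=\{u\}$ and $\hat G(u,T')\le\mu/256+\kappa\eta<w(1)/64$.
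This contradicts (A2).
Hence $U\subseteq K_j$ and $U_j=\emptyset$.

Suppose next that $2^j<m$ and $|U_j|\ge m/2^j$.
Choose $X\subseteq U_j$ of size $x:=\lceil m/2^j\rceil\le2m/2^j$, and take $T'$ from Lemma~\ref{lem:cover}.
Since $X\subseteq K_{j+1}$, (\ref{eq:ev3}) gives
\begin{align*}
	E(X,T')\le\kappa m\mu\sqrt{(2+j)2^{1-j}}\le2\kappa m\mu,
\end{align*}
while (\ref{eq:ev1}) gives $E(X,T')\le\kappa x\eta$.
Using $x\mu\le w(x)$, we find that $\hat G(X,T')\le w(x)/256+2\kappa w(x)<w(x)/64$.
This again contradicts (A2), and (\ref{eq:local}) is proved.

\medskip\noindent\emph{Step 3: the noise on the dropped features.}
By (\ref{eq:local}), each $u\in U$ belongs to $K_j$ for some $j\ge j_0$.
Considering the least such $j$ shows that $U$ is covered by $U\cap K_{j_0}$ and the sets $U_j$, $j\ge j_0$.
We apply (\ref{eq:ev3}) to each of them:
\begin{align}
	E(U,K)\le\kappa m\mu\left(\sqrt{1+j_0}+\sum_{j\ge0}\sqrt{(2+j)2^{-j}}\right)\le9\kappa\,2^{j_0}m\mu.
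	\label{eq:chain}
\end{align}
Here we used that the series is at most $(2+\sqrt2)(3+\sqrt2)^{1/2}<8$, by the Cauchy-Schwarz inequality with weights $2^{-j/2}$.

\medskip\noindent\emph{Step 4: comparison with $K$.}
Let $a:=\tilde G(V,T)$, so that $w(r)\le32a$ by (\ref{eq:signal}).
If $j_0=0$, then (\ref{eq:ev1}) and (\ref{eq:chain}) give $E(U,K)\le9\kappa w(r)\le288\kappa a$.
If $j_0\ge1$, then $2^{j_0-1}m\mu<\tilde G(T,T)\le2a$, and (\ref{eq:chain}) gives $E(U,K)\le36\kappa a$.
Since $\hat G(U,K)=E(U,K)$, in both cases (\ref{eq:decomp}) and (\ref{eq:signal}) yield
\begin{align*}
	\hat G(T,T)-\hat G(K,K)\ge a-E(V,T)-2E(U,K)\ge(1-608\kappa)a>0.
\end{align*}
Hence $K$ is the unique solution of (\ref{eq:new}).
\qed

\paragraph{Proof of Theorem~\ref{th:lower}:}
The class is symmetric in $p$ and $q$, so it suffices to bound $M$ from below by each of the two terms.
All distributions below are supported on $\{\pm1\}^D$, and all bounds on $H$ come from Lemma~\ref{lem:signs}.
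In every instance, $S^*$ is exactly the set of features whose univariate marginal changes.
The identifiability assumption of \citet[Problem~1]{hara2017} therefore holds as well.

We use the following consequence of $\KL\le\chi^2$.
If two products of signs differ only by exchanging the means $0$ and $t\le1/2$ of two factors, their KL-divergence is at most $t^2+t^2/(1-t^2)\le3t^2$.

\medskip\noindent\emph{The second term.}
Let $p$ be uniform.
Under $q$, let the features be independent, with mean $0$ on $K$ and mean $\beta:=2\eta/k$ on $S^*$.
Then $H_{dd}=\beta/2$ and $H_{dj}\ge\beta/4$ for $d\in S^*$ and all $j$.
Hence $H(T,T)\ge k\beta/2=\eta$ for $T\ne K$.
Start from one choice of $K$.
Fix an element of the smaller of $K$ and $S^*$, and exchange it with each element of the other set in turn.
This produces $J\ge D/2$ alternatives with $\rho=3\beta^2$.
Lemma~\ref{lem:fano} gives $M\ge k^2\log D/(48\eta^2)$.

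\medskip\noindent\emph{The first term when $s\le k$.}
Let $\alpha:=4\mu/k\le1/2$.
Split $[D]$ into two blocks $B_0,B_1$ of size $s$ and $k-s$ further features.
The further features are uniform signs, independent of each other and of the blocks.
All features in $B_a$ equal one sign $z_a$.
Under $p$, the sign $z_0=z_1$ is uniform.
Under $q^0$,
\begin{align}
	(z_0,z_1)=(1,1),\ (1,-1),\ (-1,1)\quad\text{with probabilities}\quad\frac\alpha2,\ \frac{1-\alpha}2,\ \frac12.
	\label{eq:pair}
\end{align}
Define $q^1$ by exchanging the roles of $z_0$ and $z_1$.
Then $\KL[q^1\|q^0]=\frac\alpha2\log\frac1{1-\alpha}\le\alpha^2$.

By symmetry, it suffices to check that $(p,q^0)\in\cls$ with $S^*=B_1$.
Under $q^0$, the means of $z_0$, $z_1$, and $z_0z_1$ are $0$, $\alpha$, and $\alpha-1$.
So (\ref{eq:null}) holds.
For $d\in B_1$, the entry $H_{dj}$ equals $\alpha/2$ if $j\in B_1$, is at least $1/2$ if $j\in B_0$, and is at least $\alpha/4$ otherwise.
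A $k$-set $T$ with $r\ge1$ elements of $B_1$ has $t\ge s-r$ elements of $B_0$, and so
\begin{align*}
	H(T,T)\ge\frac{r^2\alpha}2+rt+\frac{r(k-r-t)\alpha}2\ge r\left(s-r+\frac{(k-s+r)\alpha}2\right).
\end{align*}
The last expression is concave in $r$, so we need only examine $r=s$ and $r=1$.
At $r=s$, it equals $2s\mu\ge\eta$.
At $r=1$, it equals $s-1+2\mu(k-s+1)/k$, which is at least $\eta$ if $s-1\ge\eta$.
If instead $s-1<\eta\le k/8$, it is at least $s-1+\mu\ge\eta$.
Thus (\ref{eq:margin}) holds.
Lemma~\ref{lem:fano} with $J=1$ gives $M\ge k^2\log(1/\epsilon)/(64\mu^2)$, which suffices because $D/k\le2$.

\medskip\noindent\emph{The first term when $s>k$.}
Now $\mu=\eta/k$, and we again let $\alpha:=4\mu/k$.
Split $[D]$ into blocks $B_0,\ldots,B_J$ of size $k$ and one possibly empty smaller block.
Here $J=\lfloor D/k\rfloor-1\ge D/(3k)$.
Under $p$, all features equal one uniform sign.
Under $q^a$, the features within each block are equal and the blocks are independent, with mean $0$ on $B_a$ and mean $\alpha$ elsewhere.

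Condition (\ref{eq:null}) holds with $K=B_a$.
Features in different blocks have $H_{ij}\ge(1-\alpha^2+\alpha)/4\ge1/4$.
A $k$-set that meets two blocks contains at least $k-1$ such unordered pairs, so its weight is at least $(k-1)/2\ge\eta$.
Any other $k$-set $T\ne K$ is a full block and has weight $k^2\alpha/2=2\eta$.
Lemma~\ref{lem:fano} with $\rho=3\alpha^2$ gives
\begin{align*}
	M\ge\frac{k^2}{192\mu^2}\log\frac{D}{3k\epsilon}\ge\frac{k^2}{576\mu^2}\log\frac{D}{k\epsilon},
\end{align*}
where we used $D/(k\epsilon)\ge8$.
\qed

\paragraph{Proof of Corollary~\ref{cor:minimax}:}
By Theorems~\ref{th:main} and \ref{th:lower}, $n^*$ has the order (\ref{eq:rate}).
If $s\ge k$, then $\mu=\eta/k$, and the first term dominates because $\log D\le k^2\log(D/(k\epsilon))$.
If $s<k$, then $\log(D/(k\epsilon))\asymp\log(1/\epsilon)$, and $\mu$ equals $\eta/s$ for $\eta\le s$ and $\eta-s+1$ for $\eta>s$.
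\qed

\paragraph{Proof of Proposition~\ref{prop:unknown}:}
Apply Lemma~\ref{lem:dev} (i) and (ii) with $\delta=\epsilon/2$.
Then $K$ spans no edge.
By Lemma~\ref{lem:growth} and $w(r)\ge r\mu$, every other $k$-set contains $i,j$ with $G_{ij}\ge\mu/(8k)$.
For large $C$, the value $\hat G_{ij}\ge\mu/(16k)-Z_{ij}-E_{ij}$ exceeds the threshold.
So $K$ is the only independent $k$-set.
There is no larger independent set, since it would contain several independent $k$-sets.
\qed

\paragraph{Proof of Theorem~\ref{th:old}:}
Take $\delta=\epsilon/2$ in Lemma~\ref{lem:dev}.
Apply (iii) to $F$ with $B=[D]$ and $b=D$, and apply (iv) with $B=S^*$ and $b=s$.
The corresponding values of $\lambda$ are $O(\log(D/(m\epsilon)))$ and $O(\log(D/(k\epsilon)))$.
For large $C$, each of $F(V,T)$, $F(U,K)$, and $Z(V,T)$ is then at most $\eta/20$ for all $T\ne K$.
As $H(V,T)\ge\eta/2$, (\ref{eq:decomp}) gives
\begin{align*}
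	\hat H(T,T)-\hat H(K,K)\ge\frac{H(V,T)}2-Z(V,T)-F(V,T)-2F(U,K)\ge\frac\eta4-\frac\eta5>0.
\end{align*}
Hence $K$ is the unique solution of (\ref{eq:old}).
\qed

\paragraph{Proof of Proposition~\ref{prop:subopt}:}
Let $R:=k/s$ and $\alpha:=4\eta/(sk)$.
Split $K$ into a block $B_0$ of size $\lceil s/2\rceil$, blocks $B_1,\ldots,B_J$ of size $\lfloor s/2\rfloor$ with $J\ge R$, and a leftover block.
This is possible when $R\ge3$.
The features within each block are equal, as are those within $S^*$.
The signs $z_0$ of $B_0$ and $z_1$ of $S^*$ are equal and uniform under $p$, and follow (\ref{eq:pair}) under $q$.
Every other block carries an independent uniform sign under both distributions.

We first check the margin, using the bounds on $H$ that follow (\ref{eq:pair}).
If $T\ne K$ meets $B_0$, then $H(T,T)\ge1\ge\eta$.
Otherwise $r\ge s/2$, and $H(T,T)\ge rk\alpha/2\ge\eta$.

Now let $T_a:=(K\setminus(B_0\cup B_a))\cup S^*$ for $1\le a\le J$.
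By (\ref{eq:decomp}),
\begin{align}
	\hat H(T_a,T_a)-\hat H(K,K)\le2\hat H(S^*,B_0^\comp)-\hat H(B_a,K).
	\label{eq:sub}
\end{align}
For $i\in S^*$ and $j\notin B_0$, the two laws of $(x_i,x_j)$ have total variation distance $\alpha/2$, so $\tilde H_{ij}\le\alpha/2$.
The bound $\Ex\,\phi(F_{ij})\le3$ in the proof of Lemma~\ref{lem:dev} gives $\Ex F_{ij}\le3/\sqrt n$.
By Markov's inequality and $D\le2k$, with probability at least $3/4$,
\begin{align}
	2\hat H(S^*,B_0^\comp)\le16sk\left(\frac\alpha2+\frac3{\sqrt n}\right)\le\frac{16sk}{\sqrt n}\left(2\sqrt{c\log R}+3\right).
	\label{eq:sub1}
\end{align}

The difference of the two sample means on $B_a$ is $2(Y_a-n)/n$, where the $Y_a$ are independent ${\rm Binomial}(2n,1/2)$ variables.
For integers $0\le i\le n/2$,
\begin{align*}
	\Pr(Y_a=n+i)=\Pr(Y_a=n)\prod_{l=1}^i\frac{n-i+l}{n+l}\ge\frac{(1-i/n)^i}{2\sqrt n}\ge\frac{e^{-2i^2/n}}{2\sqrt n}.
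\end{align*}
Let $x:=\sqrt{n\log R}/4\le n/4$.
For large $R$, the interval $[x,2x]$ contains at least $\sqrt n$ integers, and so $\Pr(Y_a\ge n+x)\ge1/(2\sqrt R)$.
Hence some $a$ has $Y_a\ge n+x$ with probability at least $1-e^{-\sqrt R/2}\ge3/4$.
Almost surely no angle is a multiple of $\pi/4$.
For this $a$, Lemma~\ref{lem:signs} applied to $\hat p$ and $\hat q$ therefore gives
\begin{align*}
	\hat H(B_a,K)\ge\left\lfloor\frac s2\right\rfloor k\cdot\frac{2x}{6n}\ge\frac{sk}{36}\sqrt{\frac{\log R}n}.
\end{align*}
This exceeds (\ref{eq:sub1}) when $c$ is small and $R$ is large.
So (\ref{eq:sub}) is negative for some $a$ with probability at least $1/2$.
\qed

\paragraph{Proof of Proposition~\ref{prop:greedy}:}
By Lemma~\ref{lem:dev} (i) and (ii), with probability at least $1-\epsilon$ we have $F_{ij}+Z_{ij}\le\eta/(24k)$ for all $i,j$.
Suppose that the current set satisfies $R\supsetneq K$.
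Deleting a feature $i$ reduces the objective by $2\hat H(i,R)-\hat H_{ii}$.
For $d\in R\setminus K$, (\ref{eq:margin}) gives $H_{dd}+2H(d,K)\ge\eta$, so the reduction is at least $\eta/2-(2k+1)\eta/(24k)\ge3\eta/8$.
For $u\in K$, it is at most $2\hat H(u,K)+2s\le\eta/12+\eta/4=\eta/3$.
Thus each of the $s$ steps deletes an element of $S^*$.
\qed

\begin{thebibliography}{99}

\bibitem[Barrab\'es et~al.(2023)]{barrabes2023}
M.~Barrab\'es, D.~Mas~Montserrat, M.~Geleta, X.~Gir\'o-i-Nieto, and A.~G. Ioannidis.
Adversarial learning for feature shift detection and correction.
arXiv:2312.04546, 2023.

\bibitem[Benson and Kleinberg(2018)]{benson2018}
A.~R. Benson and J.~Kleinberg.
Found graph data and planted vertex covers.
arXiv:1805.01209, 2018.

\bibitem[Birg\'e(2005)]{birge2005}
L.~Birg\'e.
A new lower bound for multiple hypothesis testing.
\emph{IEEE Transactions on Information Theory}, 51(4):1611--1615, 2005.

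\bibitem[Damaschke(2006)]{damaschke2006}
P.~Damaschke.
Parameterized enumeration, transversals, and imperfect phylogeny reconstruction.
\emph{Theoretical Computer Science}, 351(3):337--350, 2006.

\bibitem[Feige et~al.(1996)]{feige1996}
U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy.
Interactive proofs and the hardness of approximating cliques.
\emph{Journal of the ACM}, 43(2):268--292, 1996.

\bibitem[Hara et~al.(2015)]{hara2015}
S.~Hara, T.~Morimura, T.~Takahashi, H.~Yanagisawa, and T.~Suzuki.
A consistent method for graph based anomaly localization.
In \emph{AISTATS}, pages 333--341, 2015.

\bibitem[Hara et~al.(2017)]{hara2017}
S.~Hara, T.~Katsuki, H.~Yanagisawa, M.~Imaizumi, T.~Ono, R.~Okamoto, and S.~Takeuchi.
Consistent nonparametric different-feature selection via the sparsest $k$-subgraph problem.
arXiv:1707.09688, 2017.

\bibitem[Kleitman and Winston(1982)]{kleitman1982}
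D.~J. Kleitman and K.~J. Winston.
On the number of graphs without 4-cycles.
\emph{Discrete Mathematics}, 41(2):167--172, 1982.

\bibitem[Kulinski et~al.(2020)]{kulinski2020}
S.~Kulinski, S.~Bagchi, and D.~I. Inouye.
Feature shift detection: Localizing which features have shifted via conditional distribution tests.
In \emph{NeurIPS}, 2020.

\bibitem[Lim et~al.(2020)]{lim2020}
J.~N. Lim, M.~Yamada, W.~Jitkrittum, Y.~Terada, S.~Matsui, and H.~Shimodaira.
More powerful selective kernel tests for feature selection.
In \emph{AISTATS}, 2020.

\bibitem[Massart(1990)]{massart1990}
P.~Massart.
The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality.
\emph{The Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem[Mitsuzawa et~al.(2023)]{mitsuzawa2023}
K.~Mitsuzawa, M.~Kanagawa, S.~Bortoli, M.~Grossi, and P.~Papotti.
Variable selection in maximum mean discrepancy for interpretable distribution comparison.
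arXiv:2311.01537, 2023.

\bibitem[Mueller and Jaakkola(2015)]{mueller2015}
J.~Mueller and T.~Jaakkola.
Principal differences analysis: Interpretable characterization of differences between distributions.
In \emph{NIPS}, 2015.

\bibitem[Valiant and Vazirani(1986)]{valiant1986}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47:85--93, 1986.

\bibitem[Wang et~al.(2023)]{wang2023}
J.~Wang, S.~S. Dey, and Y.~Xie.
Variable selection for kernel two-sample tests.
arXiv:2302.07415, 2023.

\end{thebibliography}

\end{document}
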